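# Query Bounds for Consistent, Duplicate-Preserving Hard and Three-Way Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pairwise distances an algorithm must read in order to satisfy the axioms of formal clustering theory. We consider algorithms that form $k\ge2$ clusters of $n$ objects from distances that need not be metric, and that are scale invariant, $k$-rich and consistent, and keep duplicates together. For fixed $k$, we prove that such an algorithm, even if randomized, reads $\Omega(n^{4/3})$ distances when its outputs are hard partitions. More generally, it can run in linear time only if some output leaves $\Omega(n^{1/4})$ objects undecided. For $k=2$ the exponent $4/3$ is optimal: we give a randomized hard algorithm with expected time $O(n^{4/3}\log^{2/3}n)$. Finally, we give a deterministic three-way algorithm that satisfies the axioms with the optimal number $O(nk)$ of reads. For this algorithm Consistency concerns changes of distances between core objects, and the output may be vacuous.

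**Keywords:** Three-way clustering · Clustering axioms · Query complexity · Lower bounds

## 1 Introduction

A clustering algorithm can be judged by the properties that it guarantees and by the resources that it uses. Kleinberg [7] showed that no algorithm returning a partition satisfies Scale Invariance, Richness and Consistency together. Suitable versions of these axioms become compatible if the number of clusters is fixed [11], or if the output is a hierarchy [8]. The standard example for fixed $k$, single linkage, reads all $\binom n2$ distances.

Campagner and Ciucci [5] carried the axioms over to *three-way clustering*, where an object may be left undecided between several clusters. They compare an exponential-time algorithm, proposed in order to meet Consistency, with a single step of three-way k-means. The latter takes linear time once its centroids are supplied, but satisfies a threshold condition, $(\delta,\Delta)$-consistency, in place of Consistency. They describe the comparison as a trade-off, which raises the question of whether linear time really forces one to give up Consistency.

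We answer this question for algorithms that keep duplicate objects together. Under the other axioms, linear time and Consistency are incompatible for hard outputs and compatible for three-way outputs. For two hard clusters, the randomized cost of the axioms is $n^{4/3}$, up to a logarithmic factor.

Query lower bounds are known for approximating particular objectives, such as kernel k-means [6] or the cost of a hierarchy [3]. Our bound assumes no objective. Nor does it come from the difficulty of finding well-separated clusters, since Ackerman and Dasgupta [1] recover these with $O(nk)$ distances. To our knowledge, no superlinear query bound had been derived from these axioms, and no subquadratic algorithm was known to satisfy them.

Sect. 2 recalls the axioms and the three-way formalism. Sect. 3 proves the lower bound and then presents the two algorithms. Sect. 4 lists the questions that remain open.

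## 2 Background

### 2.1 Axioms for Hard Clustering

Let $X=\{x_1,\dots,x_n\}$ and $2\le k<n$. The words *first* and *later* refer to this enumeration. Ties are broken by a fixed order on objects and on pairs. As in [5,7], a *distance function* $d$ is symmetric, zero on the diagonal and positive elsewhere. The triangle inequality is not required.

Let $\Pi_k(X)$ be the set of partitions of $X$ into $k$ non-empty clusters. A partition *joins* a pair of distinct objects if they share a cluster, and *separates* it otherwise. A *$\pi$-transformation* of $d$ is a distance function $d'$ with $d'\le d$ on the pairs joined by $\pi$ and $d'\ge d$ on those separated by $\pi$. The axioms of [7,11] for an algorithm $c$ are as follows.

**Axiom 1 (Scale Invariance).** *$c(\lambda d)=c(d)$ for all $d$ and all $\lambda>0$.*

**Axiom 2 (k-Richness).** *$\Pi_k(X)\subseteq Range(c)$.*

**Axiom 3 (Consistency).** *If $d'$ is a $c(d)$-transformation of $d$, then $c(d')=c(d)$.*

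*Single linkage* starts from singletons, scans the pairs by increasing distance, and merges the clusters of each pair until $k$ clusters remain. It satisfies the three axioms [7,11].

### 2.2 Three-Way Clustering

We represent an *orthopartition* [4] with $k$ clusters by giving each object a non-empty set of labels $\Lambda(x)\subseteq\{1,\dots,k\}$. Every label is used, and renaming the labels does not change the clustering. If $\Lambda(x)=\{i\}$, then $x$ is a *core object* and belongs to $Core_i$. Otherwise $x$ is a *fringe object*, and belongs to $Fringe_i$ for each $i\in\Lambda(x)$.

The orthopartitions without fringe objects are the *hard* partitions $\Pi_k(X)$. We write $\mathbb O_k(X)$ for those whose $k$ cores are all non-empty. The *vacuous* clustering $\mathcal O_v$ gives every object all $k$ labels. A *three-way $k$-clustering algorithm* returns an orthopartition with $k$ clusters.

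In [5], Consistency is restricted to pairs of core objects. We make this precise as follows. An *$\mathcal O$-transformation* may decrease distances within a core and increase distances between different cores, and it leaves all other distances unchanged. Axioms 1–3 then apply as stated. The lower bounds below use Axiom 3 only when $c(d)$ is hard, so they do not depend on this convention.

## 3 Query Complexity of Hard and Three-Way Clustering

A deterministic algorithm reads distances one at a time. Its next query and its output depend only on the values already read. A randomized algorithm is a probability distribution over deterministic ones, and it satisfies an axiom if each of them does. Its *cost* is the supremum, over all $d$, of the expected number of distances read.

We need one further axiom. Call $d$ *replicated* if $X$ is divided into at least $k$ groups such that:

- distinct objects of the same group are at a common distance $\varepsilon$;
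- the distance between objects of different groups exceeds $\varepsilon$ and depends only on the two groups.

**Axiom 4 (Duplicate Preservation).** *If $d$ is replicated, then $c(d)$ gives the same set of labels to all objects of a group.*

This is modelled on one clause of the replication invariance of Ackerman and Moore [2], which goes back to Wright [10]. We allow groups of different sizes, and the output may depend on these sizes. Single linkage satisfies Axiom 4.

### 3.1 A Lower Bound

Fix a deterministic algorithm $c$ satisfying Axioms 1–3. For $\sigma\in\Pi_k(X)$ and $K>1$, let $d_\sigma$ be $1$ on the pairs joined by $\sigma$ and $K$ on the others. For all sufficiently large $K$,

$$c(d_\sigma)=\sigma\qquad\text{for every }\sigma\in\Pi_k(X).\tag{1}$$

Indeed, take an input with output $\sigma$, and rescale it so that its positive values are at least $1$. Then $d_\sigma$ is a $\sigma$-transformation of it as soon as $K$ exceeds its maximum.

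Fix such a $K$, and let $H_\sigma$ be the set of pairs that $c$ reads on $d_\sigma$.

**Definition 1.** Let $\pi\ne\sigma$ be in $\Pi_k(X)$. A pair of $H_\sigma$ is *gained* if $\sigma$ joins it and $\pi$ separates it, and *lost* if $\pi$ joins it and $\sigma$ separates it. We say that $\sigma$ *dominates* $\pi$ at $d$ if $K\,d(e)\le d(e')$ for every gained pair $e$ and every lost pair $e'$.

The next lemma adapts Kleinberg's argument with a common transformation [7] to the pairs actually read.

**Lemma 1.** *If $\sigma$ dominates $\pi$ at $d$, then $c(d)\ne\pi$.*

*Proof.* Let $\lambda$ be the largest distance of a gained pair, or $\min_{x\ne y}d(x,y)/K$ if there is none. Define $d'$ as $\min(d,\lambda)$ on pairs joined by both partitions, as $\max(d,K\lambda)$ on pairs separated by both, and as $d$ elsewhere. Then $d'$ is a $\pi$-transformation of $d$. On $H_\sigma$, it is at most $\lambda$ on the pairs joined by $\sigma$ and at least $K\lambda$ on the others.

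Let $d''$ equal $\lambda d_\sigma$ on $H_\sigma$ and $d'$ elsewhere. The algorithm reads the same values on $d''/\lambda$ as on $d_\sigma$, so $c(d'')=\sigma$ by Axiom 1. Since $d'$ is a $\sigma$-transformation of $d''$, we get $c(d')=\sigma$. If $c(d)$ were $\pi$, Axiom 3 would give $c(d')=\pi$. $\square$

For the main lemma, divide $X$ into groups

$$P,\ R,\ G_1,\ G_2,\ G_3,\ F_1,\dots,F_{k-2}.$$

For $B\subseteq\{1,2,3\}$, let $G_B=\bigcup_{i\in B}G_i$, let $\bar B$ be the complement of $B$, and put

$$\sigma_B=\{P\cup G_{\bar B},\ R\cup G_B,\ F_1,\dots,F_{k-2}\},$$

$$\tau_B=\{P\cup R\cup G_{\bar B},\ G_B,\ F_1,\dots,F_{k-2}\}\qquad(B\ne\emptyset).$$

We abbreviate $\tau_{\{1,3\}}$ to $\tau_{13}$, and so on.

**Lemma 2.** *Suppose that $c$ also satisfies Axiom 4 and never returns more than $f$ fringe objects. If every group has more than $f$ objects, then at least one of the following holds:*

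*(a) some $H_{\sigma_B}$ contains a pair between two different groups among $G_1,G_2,G_3$;*

*(b) $H_{\tau_{123}}$ contains a pair between $G_2$ and $G_3$;*

*(c) $H_{\tau_2}$ contains a pair between $G_1$ and $G_3$.*

*Proof.* Assume that (a), (b) and (c) all fail. We use replicated inputs whose distances are integer powers of $K$, and specify only the exponents. The exponent is $-3$ within a group, and $16$ between any $F_i$ and any other group. The remaining ten exponents lie in $[-2,15]$. They are denoted by

$$t\ \text{ for }(P,R),\qquad p_i\ \text{ for }(P,G_i),\qquad r_i\ \text{ for }(R,G_i),\qquad w_{il}\ \text{ for }(G_i,G_l).$$

To prove domination, it suffices to check that every gained exponent is smaller than every lost exponent.

*Step 1: the output is some $\sigma_B$ or $\tau_B$.* By Axiom 4, the fringe objects form a union of groups, so there are none. Hence the output is a hard partition $\pi$ that splits no group. At most $k-2$ of its clusters lie inside $\bigcup_iF_i$, so at least two meet the other five groups.

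Suppose that some $F_i$ is not a cluster. Make every $F_i$ a cluster, and merge the remaining parts of the old clusters into exactly two. The lost exponents are $16$ and the gained ones are at most $15$. The new partition therefore dominates $\pi$, contrary to Lemma 1.

*Step 2: if the output is $\sigma_B$ and $p_i\ne r_i$, then $i\in B$ exactly when $r_i<p_i$.* Otherwise, move $G_i$ to the nearer of $P$ and $R$. Since (a) fails, the only possible gained exponent is $\min(p_i,r_i)$, and the only possible lost one is $\max(p_i,r_i)$. So the output would be dominated.

*Step 3: suppose that the ten exponents are positive and that, for some $j$,*

$$t<r_j<p_j,\qquad p_i<r_i<t\quad(i\ne j).\tag{2}$$

*Then the output is $\tau_B$ with $j\in B$.*

By Step 2, the only possible output of the form $\sigma_B$ is $\sigma_j$. It is dominated by $\tau_j$, which gains $t$ and $r_i$ for $i\ne j$, and loses $r_j$.

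Now suppose that the output is $\tau_B$ with $j\notin B$. Form an input $u$ by the following changes:

- for $i\in B$, raise $p_i$ to $t$;
- for $i\notin B$, lower $(p_i,r_i)$ to $(-1,0)$;
- lower $w_{il}$ to $-2$ whenever $i,l$ are both in $B$ or both outside $B$.

This is a $\tau_B$-transformation, so $c(u)=\tau_B$. In $u$ we have $r_i<t$ for every $i$. We also have $r_i<p_i$ for $i\in B$, and $p_i<r_i$ for $i\notin B$.

Obtain $u'$ from $u$ by setting all three $w_{il}$ to $-2$. At $u'$, the partition $\tau_{123}$ is dominated by $\sigma_{123}$, which gains $r_1,r_2,r_3$ and loses $t$. Every other $\tau_C$ is dominated by $\tau_{123}$, which gains only exponents $w_{il}=-2$ and loses only exponents $p_i,r_i\ge-1$. By Steps 1 and 2, $c(u')=\sigma_B$.

But $u$ arises from $u'$ by increasing distances between $G_B$ and $G_{\bar B}$. Hence $c(u)=\sigma_B$, a contradiction.

*Step 4: a contradiction.* Consider the following three inputs.

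| | $w_{13}$ | $p_1$ | $r_1$ | $w_{12}$ | $p_2$ | $r_2$ | $t$ | $p_3$ | $r_3$ | $w_{23}$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 9 | 8 | 15 |
| $\beta$ | 14 | 2 | 3 | 4 | 13 | 12 | 11 | 9 | 10 | 15 |
| $\gamma$ | 1 | 2 | 3 | 4 | 13 | 12 | 7 | 9 | 10 | 15 |

Condition (2) holds for $\alpha$ with $j=3$, and for $\beta$ with $j=2$. Step 3 leaves four possible outputs for each. Three of the four are dominated:

| Input | Candidate | Dominated by | Possibly gained | Possibly lost |
|---|---|---|---|---|
| $\alpha$ | $\tau_3$ | $\tau_{13}$ | $w_{13}$ | $p_1,r_1,w_{12}$ |
| $\alpha$ | $\tau_{13}$ | $\tau_{123}$ | $w_{12}$ | $p_2,r_2$ |
| $\alpha$ | $\tau_{23}$ | $\tau_3$ | $p_2,r_2,w_{12}$ | $w_{23}$ |
| $\beta$ | $\tau_{12}$ | $\tau_2$ | $p_1,r_1$ | $w_{12}$ |
| $\beta$ | $\tau_{23}$ | $\tau_2$ | $p_3,r_3$ | $w_{23}$ |
| $\beta$ | $\tau_{123}$ | $\tau_{12}$ | $p_3,r_3$ | $w_{13},w_{23}$ |

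The second row omits $w_{23}$ because (b) fails. The fourth and fifth rows omit $w_{13}$ because (c) fails. Thus $c(\alpha)=\tau_{123}$ and $c(\beta)=\tau_2$.

The input $\gamma$ is a $\tau_{123}$-transformation of $\alpha$, obtained by raising $p_2,r_2,r_3$. It is also a $\tau_2$-transformation of $\beta$, obtained by lowering $w_{13}$ and $t$. This contradicts Axiom 3. $\square$

The inputs $d_{\sigma_B}$ and $d_{\tau_B}$ reveal their clusters, but not the groups inside them. An algorithm must therefore read many pairs in order to satisfy Lemma 2 for every choice of groups.

**Theorem 1.** *Let $f\ge0$ be an integer, and suppose that $m=\lfloor n/(f+1)\rfloor-k+2\ge64$. Every deterministic or randomized three-way $k$-clustering algorithm that satisfies Axioms 1–4 and never returns more than $f$ fringe objects has cost at least $m^{4/3}/1080$.*

*Proof.* Let $q$ be the cost. Choose $K$ so large that (1) holds with probability at least $1/2$ over the choice of the deterministic algorithm.

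Divide $X$ into $m+k-2$ sets of more than $f$ objects each. Use $k-2$ of them as the $F_i$, and call the other $m$ *atoms*. Put $b=\lfloor m^{2/3}\rfloor\le m/4$. Distribute the atoms uniformly at random, independently of the algorithm, with the following sizes: $G_1$ receives $b$ atoms, $G_2$ and $G_3$ one each, and $P$ and $R$ share the rest as evenly as possible. Both $P$ and $R$ receive at least $3m/8-3/2\ge m/3+1$ atoms.

Lemma 2 involves ten partitions: the eight $\sigma_B$, together with $\tau_{123}$ and $\tau_2$. Call a pair *useful* for one of them if it is of the kind named in the corresponding clause. The expected total number of useful pairs read on the ten inputs is at least $1/2$.

Consider one of the ten partitions. Condition on the deterministic algorithm and on the cluster containing $P$. This determines the input and the pairs read, while the groups remain uniformly distributed within each cluster. A pair that lies inside an atom or meets some $F_i$ is never useful. Any other pair is useful with conditional probability at most

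$$\frac{2(2b+1)}{(m/3)^2}\ \text{ for }\sigma_B,\qquad \frac{2}{(b+2)(b+1)}\ \text{ for }\tau_{123},\qquad \frac{2b}{(m-1)(m-2)}\ \text{ for }\tau_2.$$

Each of these is at most $54m^{-4/3}$. Hence $1/2\le10\cdot54\,q\,m^{-4/3}$. $\square$

Taking $f=0$, or solving the bound for $f$, gives the following.

**Corollary 1.** *Fix $k\ge2$ and assume Axioms 1–4. An algorithm with hard outputs has cost $\Omega(n^{4/3})$. An algorithm of cost $O(n)$ has a possible output with $\Omega(n^{1/4})$ fringe objects.*

**Remark.** *Call $\pi$* perfect *for $d$ if every joined pair is closer than every separated pair. For algorithms that return every perfect $k$-partition, Theorem 1 holds even if inputs and axioms are restricted to metrics. Indeed, (1) then holds with $K=2^{1/21}$. In each input of the proof, including those of Lemma 1, positive distances differ by a factor of at most $K^{21}=2$, so the triangle inequality holds.*

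### 3.2 A Nearly Optimal Hard Algorithm for Two Clusters

The proof of Theorem 1 balances $n^2/b$ reads for large clusters against $b^2$ reads for a cluster of size $b$. Algorithm 1 achieves this balance. It either splits a sample $Y$ and attaches the other objects to it, or keeps $Y$ together and builds a cluster away from it.

**Algorithm 1.** Hard 2-Clustering from a Sample

```
Require: d distance function; Y ⊆ X with |Y| ≥ 2
  {Y1, Y2} := single-linkage 2-partition of Y
  g := min { d(y,y') : y ∈ Y1, y' ∈ Y2 }
  ρ(z) := min { d(z,y) : y ∈ Y } for each z ∉ Y
  if ρ(z) < g for all z ∉ Y then
      put each z ∉ Y in the cluster of its nearest object of Y
      Return the resulting partition
  else
      C := ∅
      for z ∉ Y, by decreasing ρ(z), do
          if d(z,z') < ρ(z) for all z' ∈ C then add z to C
      end for
      Return {C, X \ C}
  end if
```

**Theorem 2.** *For $k=2$ and every fixed $Y$, Algorithm 1 satisfies Axioms 1–4 and returns every perfect 2-partition. If $Y$ is a uniformly random set of $\lceil n^{1/3}\ln^{2/3}n\rceil$ objects, then its cost and expected running time are $O(n^{4/3}\log^{2/3}n)$.*

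*Proof.* Axiom 1 holds because distances are only compared.

The pairs along which single linkage merges connect each $Y_i$, and they precede all pairs between $Y_1$ and $Y_2$. This remains true after a $\{Y_1,Y_2\}$-transformation, which therefore preserves $\{Y_1,Y_2\}$. Every other 2-partition of $Y$ separates a merging pair. Hence $g$ is the maximum, over the 2-partitions of $Y$, of the least distance across the partition. In particular, $g$ is non-decreasing in $d$.

*Richness.* Let $\pi$ be perfect. If $Y$ meets both clusters, then $\{Y_1,Y_2\}$ is the restriction of $\pi$, and the first branch returns $\pi$. If $Y$ lies in one cluster, the second branch is taken. The objects of the other cluster are scanned first and accepted, and all remaining objects are rejected.

*Consistency.* Let $d'$ be a transformation of $d$ for the output, and use primes for quantities computed from $d'$.

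In the first branch, $\{Y_1,Y_2\}$ is unchanged, and $\rho'(z)\le\rho(z)<g\le g'$. The nearest sample object of each $z$ stays in the same cluster. So the output is unchanged.

In the second branch, $Y\subseteq X\setminus C$. Therefore $g'\le g$, while $\rho'\ge\rho$ on $C$ and $\rho'\le\rho$ outside $C\cup Y$. The first object scanned, $z^*$, belongs to $C$ and has $\rho(z^*)\ge g$, so the second branch is taken again. For distinct $z,z'\in C$,

$$d'(z,z')\le d(z,z')<\min(\rho(z),\rho(z'))\le\min(\rho'(z),\rho'(z')).\tag{3}$$

Each rejected object $a$ was preceded in the scan by some $z\in C$ with $d(a,z)\ge\rho(a)$. This $z$ still precedes $a$, and $d'(a,z)\ge\rho'(a)$. By induction along the new scan, exactly the objects of $C$ are accepted.

*Duplicates.* Let $d$ be replicated. If $Y$ lies in one group, then $g=\varepsilon$ and some $z$ has $\rho(z)>\varepsilon$. Otherwise $g>\varepsilon$.

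In the first branch we thus have $g>\varepsilon$, so $\{Y_1,Y_2\}$ splits no group. An object whose group meets $Y$ is attached to that group. All objects of a group missing $Y$ have the same nearest sample object.

In the second branch, $\rho(z^*)>\varepsilon$. Scanned objects whose groups meet $Y$ have $\rho=\varepsilon$ and are rejected. Consider a group missing $Y$. If its first scanned member is rejected, the same object of $C$ rejects the others. If it is accepted, so are the others, by the strict inequality in (3) and because $\rho>\varepsilon$ on the group.

*Cost.* Write $s=|Y|$. Apart from the acceptance tests, the algorithm reads $O(ns)$ distances and takes time $O(ns+n\log n+s^2\log s)$. Test each $z$ against $z^*$ first. Only objects of

$$N=\{z\in X:d(z,z^*)<\rho(z^*)\}$$

can pass this test, so all tests together take $O(n+|N|^2)$ steps.

The ball $N$ misses $Y$, and we bound its size by a standard sampling argument, as in [9]. Let $h=\lceil2(n/s)\ln n\rceil$. If $|N|\ge h$, then there is an object whose $h$ nearest objects, itself included, all miss $Y$. This has probability at most $ne^{-hs/n}\le1/n$. Hence $\mathbb E|N|^2\le h^2+n$. For the stated $s$, both $ns$ and $h^2$ are $O(n^{4/3}\log^{2/3}n)$. $\square$

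### 3.3 An Optimal Three-Way Algorithm

A three-way algorithm can look for a clustering that is justified by a few distances, and abstain if there is none. For $\mathcal O\in\mathbb O_k(X)$, let the *leader* $\ell_i$ be the first object of $Core_i$. A *leader pair* is a pair containing a leader.

**Definition 2.** A distance function $d$ *certifies* a hard partition if $4d(e)<d(e')$ for every joined leader pair $e$ and every separated leader pair $e'$.

If $\mathcal O\in\mathbb O_k(X)$ is not hard, let $v$ be its first fringe object and $\theta=\min_{x\ne v}d(v,x)$. Then $d$ *certifies* $\mathcal O$ if the following hold for all $i$:

(C1) For $x\ne v$, we have $d(v,x)<4\theta$, and $d(v,x)<3\theta$ exactly when $x$ is a leader.

(C2) For a fringe object $x$, we have $d(x,\ell_i)\ge\theta$, and $d(x,\ell_i)<2\theta$ exactly when $x\in Fringe_i$.

(C3) For a core object $x$, we have $d(x,\ell_i)<\theta/4$ if $x\in Core_i$, and $d(x,\ell_i)>16\theta$ otherwise.

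The first loop of Algorithm 2 is the sequential nearest-neighbour procedure of [1], with the earlier object retained. The second adapts the folklore elimination procedure for finding a universal sink in a directed graph.

**Algorithm 2.** Certified Three-Way Clustering

```
Require: d distance function; k number of clusters
  L := {x_1, ..., x_k}
  for j = k+1, ..., n do
      add x_j to L, then delete the later object of a closest pair in L
  end for
  form a candidate by assigning each object to its nearest object of L
  z := x_2
  for j = 3, ..., n do
      if d(z,x_j) / d(z,x_1) ∉ (1/4, 4) then z := x_j
  end for
  for v ∈ {x_1, z} do
      θ := min { d(v,x) : x ≠ v }
      if exactly k objects ℓ_1, ..., ℓ_k ≠ v have d(v,ℓ_i) < 3θ then
          form a candidate by Λ(x) := { i : d(x,ℓ_i) < 2θ }
      end if
  end for
  Return a candidate in O_k(X) that d certifies, or O_v if there is none
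```

**Lemma 3.** *A distance function certifies at most one element of $\mathbb O_k(X)$. If it certifies one, Algorithm 2 returns it.*

*Proof.* Suppose that a hard partition is certified. We show by induction that the first loop deletes no leader. When $L$ has $k+1$ objects, it contains a non-leader, and hence also the earlier leader of that object. These two are closer than any pair whose later object is a leader, because such a pair is a separated leader pair. So $L$ ends as the set of leaders, and the partition is the first candidate. In particular, at most one hard partition is certified.

Suppose that a non-hard $\mathcal O$ is certified. By (C1)–(C3), its first fringe object $v$ determines it through the rule in the last loop. If $v\ne x_1$, then $x_1$ is a leader. Any core object $z\ne x_1$ has $d(z,v)\in[\theta,4\theta)$, whereas $d(z,x_1)$ is below $\theta/4$ or above $16\theta$. Thus either $v=x_2$, or $v$ replaces $z$ when the second loop reaches it. By (C1), it is never replaced afterwards. So $\mathcal O$ is a candidate.

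It follows that at most one certified non-hard clustering has $v=x_1$, and at most one has $v\ne x_1$. In the latter case, $x_1$ is at distance below $4\theta$ from $v$ and above $16\theta$ from another leader. Then $x_1$ cannot play the role of $v$ in (C1). So at most one non-hard clustering is certified.

Finally, suppose that both a hard $\pi$ and a non-hard $\mathcal O$ are certified. Two of the $k+1$ objects $v,\ell_1,\dots,\ell_k$ associated with $\mathcal O$ share a cluster of $\pi$. Let $a$ be the leader of this cluster in $\pi$. One of the two objects is at distance at least $\theta$ from $a$. This follows from the definition of $\theta$ if one of them is $v$, and from (C2) and (C3) otherwise. Hence all separated leader pairs of $\pi$ have distance above $4\theta$. One of these pairs contains $v$, contrary to (C1). $\square$

**Theorem 3.** *Algorithm 2 satisfies Axioms 1–4 and has range $\mathbb O_k(X)\cup\{\mathcal O_v\}$. It reads $O(nk)$ distances and runs in time $O(nk^2)$. Conversely, every deterministic or randomized algorithm satisfying Axioms 1–3 has cost at least $(k-1)(n-k/2)$.*

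*Proof.* The bounds on reads and time follow from the description, since checking a candidate involves only the distances from its leaders and from its first fringe object.

*Scale Invariance and Consistency.* Rescaling does not affect certification. If $d$ certifies $\mathcal O$, so does every $\mathcal O$-transformation of $d$. This is immediate for a hard partition. Otherwise $\theta$, (C1) and (C2) involve only unchanged distances, and the inequalities in (C3) are preserved. Lemma 3 shows that the output is the same. If the output is $\mathcal O_v$, the only transformation of $d$ is $d$ itself.

*Range.* A hard $\pi$ is certified by $d_\pi$ with $K=5$. For a non-hard $\mathcal O$, define $d(x,\ell_i)$ for $x\ne\ell_i$ as follows. For a core object, it is $1/5$ if $i\in\Lambda(x)$ and $17$ otherwise. For a fringe object, it is $1$ if $i\in\Lambda(x)$ and $2$ otherwise. Set all remaining distances to $3$. This certifies $\mathcal O$ with $\theta=1$. A constant distance function certifies nothing, and so yields $\mathcal O_v$.

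*Duplicates.* The output $\mathcal O_v$ satisfies Axiom 4. Let $x\ne y$ share a group, and let the output be certified. If neither is a leader, they have the same distances to the leaders, and these determine their labels.

Suppose that $x=\ell_i$. In the hard case, a joined leader pair exists because $n>k$. So the pair $\{x,y\}$, which has the minimum distance $\varepsilon$, cannot be separated. In the non-hard case, $d(y,\ell_i)=\varepsilon\le\theta$. Every other leader $\ell_j$ lies in another group, so $d(y,\ell_j)=d(\ell_i,\ell_j)>16\theta$. Hence $\Lambda(y)=\{i\}$.

*Optimality.* Take a deterministic algorithm and a $K$ satisfying (1). Let $\sigma$ consist of $k-1$ singletons and one cluster $C$, with $|C|\ge2$. Suppose that a pair $\{x,y\}$, where $\{y\}$ is one of the singletons, is not in $H_\sigma$. Lowering its distance in $d_\sigma$ to $1/K$ leaves the output equal to $\sigma$.

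If $x\in C$, move $x$ to the cluster of $y$. Otherwise, merge $\{x\}$ with $\{y\}$ and split one object off $C$. In both cases only $\{x,y\}$ can be gained, and every lost pair has distance $1$. The new partition dominates $\sigma$, contrary to Lemma 1. Thus

$$|H_\sigma|\ge(k-1)(n-k+1)+\binom{k-1}{2}=(k-1)(n-k/2).$$

For a randomized algorithm, let $K\to\infty$, so that the probability of (1) tends to $1$. $\square$

Algorithm 2 reads as many distances, up to a constant factor, as the single-step three-way k-means of [5]. Unlike that algorithm, it satisfies Consistency and finds its own centroids. On the other hand, it abstains on every input that certifies no clustering, so it is an existence result rather than a practical method. Corollary 1 shows that, under Axioms 1–4, linear time requires large fringes on some inputs.

## 4 Conclusion

We have measured the cost of Consistency for scale-invariant, $k$-rich algorithms that preserve duplicates. With unrestricted fringes, the optimal cost is $\Theta(nk)$. With hard outputs and fixed $k$, the cost is $\Omega(n^{4/3})$, and for $k=2$ randomization attains this bound up to a factor $\log^{2/3}n$. The following questions remain open:

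- What is the deterministic cost of hard clustering under Axioms 1–4? For fixed $k$, it lies between $\Omega(n^{4/3})$ and $O(n^2)$.
- Is $4/3$ still the optimal randomized exponent for fixed $k\ge3$?
- Does a superlinear lower bound hold without Axiom 4? Our proof uses that axiom only in Step 1 of Lemma 2.
- How small can the largest fringe of a linear-time algorithm be? The lower bound is $\Omega(n^{1/4})$, whereas Algorithm 2 may leave all $n$ objects undecided.
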